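# Robust Priors of Arbitrary Order in Nonlinear Panel Models with Individual and Time Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct priors that remove the incidental parameter bias of posterior means to any prescribed order in nonlinear panels with individual and time effects. Existing two-way theory removes the first-order bias and requires $N/T$ to converge. With $m=\min\{N,T\}$, our prior of order $K$ leaves an error of order $m^{-K-1+\epsilon}$ around a mean-zero expansion, uniformly over the common parameters and all fixed effects. Every linear combination of the posterior means is then asymptotically normal and correctly centered, with the maximum likelihood variance, when $\max\{N,T\}\le m^{2K+1-\varrho}$ for some $\varrho>0$. Any polynomial relation between $N$ and $T$ is therefore allowed. Regressors may be predetermined, and neither stationarity nor sample splitting is needed. We also correct average partial effects to every order, give a prior that centers them jointly with the common parameters, and show that the critical exponent for the existing first-order prior is exactly three.

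## 1. Introduction

Individual and time effects let a nonlinear panel model absorb permanent differences between units and shocks common to all of them. The cost is the incidental parameter bias of Neyman and Scott (1948). With $N$ units, $T$ periods and $m=\min\{N,T\}$, this bias has terms of orders $m^{-1},m^{-2},\ldots$, while the standard error of a slope coefficient is of order $(NT)^{-1/2}$. In a square panel only the first term matters. When one dimension is much larger than the other, later terms matter too.

Yan, Zhang, Chen, Li and Fernández-Val (2026) address the first term through the choice of prior. Their Theorem 1 expands the posterior means when $N/T$ has a positive finite limit, with remainder $o_P((NT)^{-1/2})$ for the common parameters. From it they derive *robust priors*, which cancel the bias of order $m^{-1}$.

This paper extends both the expansion and the priors to every order. For each $K$ we give an explicit prior $p_K$ that depends only on observed derivatives of the log-likelihood. Our main theorem expands the posterior mean under a general prior, and expresses its bias through the gradient of the log-ratio of that prior to $p_K$. Under $p_K$ itself, all that remains beyond mean-zero terms is $O_P(m^{-K-1+\epsilon})$, simultaneously in all coordinates. The dimensions may grow at arbitrary polynomial rates relative to each other.

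The argument has two parts. The first is a Laplace expansion in the maximum norm, in which each order gains a factor $1/m$ although the integral has dimension of order $N+T$. The second is a differential operator in observation weights. It deletes from a stochastic expansion every product that contains two nearby observations of the same unit. Each surviving product contains a score that is almost independent of the other factors, so it has almost zero mean. No higher-order bias formula has to be derived, and the feedback from outcomes to regressors need not be modeled. The prior is obtained by matching the two parts order by order.

Three further results follow. Credible intervals are valid for every linear functional of the parameters. Average partial effects (APEs) can be corrected to every order, and a single prior can center both them and the common parameters; Yan et al. (2026, Section 3.3) report knowing no tractable prior with this property. Finally, their Prior GE-1 remains valid for $T\le N\le T^{3-\varrho}$, but can fail when $N/T^3\to\infty$.

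These results have a price. We require derivatives and moments of all orders, and faster than polynomial mixing, where Yan et al. assume four derivatives, $8+\nu$ moments and polynomial mixing. We also restrict the posterior to a neighborhood of the maximum likelihood estimator. The standard static and dynamic discrete choice models satisfy our smoothness and mixing conditions.

**Literature review.** Robust priors for one-way panels are developed by Lancaster (2002), Arellano and Bonhomme (2009) and Pakel (2019). In fixed dimension, priors that remove the leading bias of a posterior mean go back to Hartigan (1965). Sakai, Matsuda and Kubokawa (2025) interpret them as the moment matching prior of Ghosh and Liu (2011) combined with the adjustment of Firth (1993). Each order of our prior has this two-part form, and the first contains a penalty of the type studied by Kosmidis and Lunardon (2024).

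A second literature concerns higher-order corrections. Dhaene and Jochmans (2015), Dhaene and Sun (2021) and Beyhum, Dhaene, Pakel and Weidner (2026) treat individual effects. Bonhomme, Jochmans and Weidner (2026) construct moments that are orthogonal to any order, using a specified conditional likelihood and independent preliminary estimates. Bonhomme, Jochmans, Newey and Weidner (2026) do so for moment conditions, using rooted trees, identically distributed independent copies of the data and sample splitting. Such copies are unavailable with unrestricted time effects and dynamics. Higgins (2026) gives higher-order jackknife procedures for two-way panels that take the required expansion as an assumption. Fernández-Val and Weidner (2016) and Leng, Mao and Sun (2025) both leave higher-order two-way theory for future work. To our knowledge, this paper is the first to prove such a correction for general dynamic nonlinear two-way panels.

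A third literature studies Laplace approximations in growing dimension (Shun and McCullagh, 1995; Ogden, 2021). Katsevich and Katsevich (2026) obtain all orders when the dimension is small relative to a concentration parameter. With their Euclidean derivative bounds that parameter is generally of order $m$ here, which is below the dimension.

Several of our tools are borrowed. Differentiation in observation weights is the infinitesimal jackknife (Jaeckel, 1972; Giordano, Jordan and Broderick, 2019). The coefficients of our operator are the Ursell functions of a hard-core gas (see Scott and Sokal, 2005). Moment bounds by graph counting and expansions by repeated integration by parts are standard in random matrix theory (Erdős, Knowles and Yau, 2013; Guionnet, 2019).

**Outline of the paper.** Section 2 sets out the model and assumptions. Section 3 constructs the priors and states the main results. Section 4 treats first-order priors and specific models, and Section 5 concludes. All proofs are in the Appendix.

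## 2. Model and Estimators

### 2.1 Model

We observe $Z_o=(Y_o,X_o)$ in each of the $n=NT$ *cells* $o=(i,t)$. Cell $o$ contributes

$$\ell_o(\beta,\pi)=\ln f_Y(Y_o\mid X_o;\beta,\pi),\qquad \pi=\alpha_i+\gamma_t,$$

to the log-likelihood. Both $\beta$ and $\pi$ have fixed finite dimension, so the effects may be vectors. The regressors may include lagged outcomes. The expectation $\mathbb E$ is conditional on the effects, the initial conditions and any strictly exogenous regressors.

We identify the parameter with the array $\theta=(\theta_o)$, where $\theta_{it}=(\beta,\alpha_i+\gamma_t)$. These arrays form a linear space $\Theta$, and no normalization of the effects is needed. Under any linear normalization, $\beta$, $\alpha_i$ and $\gamma_t$ are linear functions of $\theta$. The true value is $\theta_0$. For cell partial effects $\Delta_o$, which depend on the data only through $Z_o$, put

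$$\ell(\theta)=\sum_o\ell_o(\theta_o),\qquad \Delta(\theta)=\frac1n\sum_o\Delta_o(\theta_o).$$

We equip arrays with the inner product $\langle x,y\rangle=\sum_o x_o^\top y_o$, its norm $|x|$, and the maximum norm $\|x\|=\max_o|x_o|$. Under the normalization $\sum_t\gamma_t=0$, $\|\theta\|$ is equivalent to the largest of $|\beta|,|\alpha_i|,|\gamma_t|$.

### 2.2 Estimators

Let $\hat\theta$ maximize $\ell$. For a prior $p$, which may depend on the data, $\mathsf E_p$ denotes expectation under the density proportional to $e^{\ell}p$ on

$$\hat U=\{\theta\in\Theta:\|\theta-\hat\theta\|\le m^{-1/4}\}.$$

The estimators are $\hat\theta^E=\mathsf E_p\theta$, its component $\hat\beta^E$, and $\hat\Delta^E=\mathsf E_p\Delta$.

Some control of the tails is unavoidable, because local conditions on a prior do not even make the posterior proper. Restriction to $\hat U$ is a simple way to provide it. The radius is large relative to the posterior spread, which is about $m^{-1/2}$.

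### 2.3 Notation and Assumptions

Let $\Pi$ be the orthogonal projection of arrays onto $\Theta$. It takes the grand mean of the $\beta$-components. For the $\pi$-components it takes row mean plus column mean minus grand mean, where rows are units.

The derivative tensors of a cell function are $\partial^j\ell_o$. For a map $f$ on $\Theta$, $f^{(j)}$ is its $j$th derivative, and $\|f^{(j)}\|$ is its norm as a multilinear map when $\Theta$ carries the maximum norm. For matrices, $|\cdot|$ is the spectral norm. For real $g$, $\nabla g\in\Theta$ is the gradient with respect to $\langle\cdot,\cdot\rangle$. Thus $\|\nabla g\|$ is comparable to the largest of $|\partial_\beta g|/n$, $|\partial_{\alpha_i}g|/T$ and $|\partial_{\gamma_t}g|/N$. Set

$$S=\nabla\ell(\theta_0),\quad H=-(\nabla\ell)^{(1)},\quad \bar H=\mathbb EH(\theta_0),\quad \Gamma=H^{-1}\Pi,\quad\bar\Gamma=\bar H^{-1}\Pi .$$

The matrix $\Gamma$ has one block $\Gamma_{oo'}$ for each pair of cells.

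We write $X\prec\lambda$ if $X=O_P(m^\epsilon\lambda)$ for every $\epsilon>0$. We call $X$ *negligible* if $X\prec m^{-j}$ for every $j$. Let $U=\{\theta:\|\theta-\theta_0\|<2m^{-1/4}\}$. A random smooth map $f$, with values in $\mathbb R$, in $\Theta$, or in multilinear maps on $\Theta$, belongs to $\mathcal F(\lambda)$ if

$$\sup_{\theta\in U}\|f^{(j)}(\theta)\|\prec\lambda\quad\text{for every }j\ge0 .$$

Statements involving $\hat\theta$ or $H^{-1}$ refer to an event of probability tending to one on which these exist and $\hat U\subset U$ (Lemmas A.4 and B.2).

**Assumption 2.1 (Panel models).**

1. *(Asymptotics)* $m\to\infty$ and $\max\{N,T\}\le m^{\bar a}$ for some fixed $\bar a<\infty$.
2. *(Sampling)* Units are independent. The strong mixing coefficients of each $(Z_{it})_t$ are bounded by $a(\cdot)$. The trimming parameter $L\ge0$ is an integer such that $L+1\prec1$ and $a(L+1)$ is negligible.
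3. *(Model)* $\mathbb E\,\partial\ell_o(\theta_{0,o})=0$ for every $o$.
4. *(Smoothness and moments)* Each $\ell_o$ is infinitely differentiable on a ball of fixed radius around $\theta_{0,o}$. For each $j\ge1$, every moment of the supremum of $|\partial^j\ell_o|$ over this ball is bounded uniformly in $o,N,T$.
5. *(Concavity)* $\ell$ is concave, with the value $-\infty$ allowed, and $\bar H\ge c_0I$ for a constant $c_0>0$.

**Assumption 2.2 (Partial effects).** The functions $\Delta_o$ satisfy Assumption 2.1(4).

*Remark 1.* Under serial independence one may take $L=0$. Under geometric mixing one may take $L=\lceil(\ln m)^2\rceil$. The bound on $\bar H$ combines the usual curvature and noncollinearity conditions. Only the score has to be correctly specified, so quasi-likelihoods are allowed. Unbalanced panels are included by multiplying $\ell_o$ by an observation indicator, provided the assumption holds for the product.

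## 3. Characterization of the Robust Priors

### 3.1 Laplace Approximations of Arbitrary Order

Let $q_1,q_2,\ldots$ be smooth real functions, finitely many of them nonzero, and put $q^h=\sum_kh^kq_k$. For $\theta\in U$, consider the function of $\vartheta$

$$\exp\big\{h^{-1}\big[\ell(\vartheta)-\langle\nabla\ell(\theta),\vartheta\rangle+q^h(\vartheta)\big]\big\}.\tag{3.1}$$

At $h=1$ and $\theta=\hat\theta$, it is proportional to the posterior under the prior $\exp\sum_kq_k$. For a fixed sample, it concentrates at $\theta$ as $h\to0$. Laplace's method then expands its log-integral, and the expectation of a function $f$, in powers of $h$.

To write the coefficients, let $G\sim\mathcal N(0,H(\theta)^{-1})$ and

$$\mathcal E=\exp\Big\{\sum_{j\ge3}\frac{h^{j/2-1}}{j!}\ell^{(j)}(\theta)[G^j]+\sum_{k\ge1}\sum_{j\ge0}\frac{h^{k-1+j/2}}{j!}q_k^{(j)}(\theta)[G^j]\Big\}.$$

Define $\Lambda_k(\theta)$ and $\mathcal M_kf(\theta)$ by the formal power series

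$$\sum_{k\ge1}h^{k-1}\Lambda_k=-\tfrac12\ln\det H+\ln E_G\mathcal E,\qquad \sum_{k\ge0}h^k\mathcal M_kf=\frac{E_G[f(\theta+\sqrt hG)\,\mathcal E]}{E_G\mathcal E}.\tag{3.2}$$

Each coefficient is a finite sum of Gaussian moments. We have $\mathcal M_0f=f$, and $\mathcal M_kf$ involves only $q_1,\ldots,q_k$. The difference $\Lambda_k-q_k$ involves only $q_1,\ldots,q_{k-1}$.

The next lemma shows that the expansion is accurate at $h=1$ as the panel grows.

**Lemma 3.1.** *Suppose Assumption 2.1 holds. Let $\nabla q_k\in\mathcal F(m^{-k})$ for each $k$, let $p=\exp\sum_kq_k$, and let $f\in\mathcal F(1)$ take values in $\mathbb R$ or $\Theta$. Then, for every $K\ge0$:*

1. *$\mathcal M_kf\in\mathcal F(m^{-k})$ for each $k$, and $\big\|\mathsf E_pf-\sum_{k=0}^K\mathcal M_kf(\hat\theta)\big\|\prec m^{-K-1}$.*
2. *If $\nabla g\in\mathcal F(\delta)$ with $0\le\delta\le1/m$, then*
$$\big\|\mathsf E_{pe^g}f-\mathsf E_pf-f^{(1)}[H^{-1}\nabla g](\hat\theta)\big\|\prec\delta/m+m^{-K-1}.$$

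### 3.2 Robust Priors for Generic Models

Give each cell a weight $w_o$. Put $\ell^w=\sum_ow_o\ell_o$, $\Delta^w=n^{-1}\sum_ow_o\Delta_o$ and $D_o=\partial/\partial w_o$. For $w$ near the vector of ones $\mathbf 1$, let $\vartheta(w,\theta)$ be the solution near $\theta$ of $\nabla\ell^w(\vartheta)=\nabla\ell(\theta)$, and let

$$V(w,\theta)=\ell^w(\vartheta(w,\theta))-\langle\nabla\ell(\theta),\vartheta(w,\theta)\rangle .$$

In particular, $\hat\theta(w)=\vartheta(w,\hat\theta)$ is the weighted maximum likelihood estimator.

Call two cells *neighbors*, written $o\sim o'$, if $i=i'$ and $|t-t'|\le L$. Every cell is its own neighbor. Define

$$\varphi(o_1,\ldots,o_s)=\sum_{\mathcal G}\ \prod_{\{j,l\}\in\mathcal G}\big(-1\{o_j\sim o_l\}\big),$$

where $\mathcal G$ runs over the connected simple graphs on $\{1,\ldots,s\}$. For $s=1$, $\varphi=1$. Define differential operators $\mathcal J_k$, always evaluated at $w=\mathbf1$, by

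$$\sum_{k\ge0}h^k\mathcal J_k=\exp\Big\{\sum_{s\ge2}\frac{h^{s-1}}{s!}\sum_{o_1,\ldots,o_s}\varphi(o_1,\ldots,o_s)D_{o_1}\cdots D_{o_s}\Big\}.\tag{3.3}$$

Thus $\mathcal J_0$ is evaluation at $\mathbf 1$ and $\mathcal J_1=-\frac12\sum_{o\sim o'}D_oD_{o'}$. On polynomials in $w$ the sum $\mathcal J=\sum_k\mathcal J_k$ is finite, and it has the following effect.

**Lemma 3.2.** *For any cells $o_1,\ldots,o_s$, not necessarily distinct, $\mathcal J(w_{o_1}\cdots w_{o_s})=\prod_{j<l}1\{o_j\not\sim o_l\}$.*

We now choose $q_1,q_2,\ldots$ successively so that

$$\Lambda_k(\theta)=\mathcal J_kV(\cdot,\theta),\qquad\text{and set}\qquad \ln p_K=q_1+\cdots+q_K.\tag{3.4}$$

Since $\Lambda_k-q_k$ involves only earlier terms, this is an explicit recursion. Its first two steps are

$$q_1=\tfrac12\ln\det H-\tfrac12\sum_{o\sim o'}\partial\ell_o^\top\Gamma_{oo'}\partial\ell_{o'},$$

$$q_2=\mathcal J_2V-E_G\Big\{\tfrac1{24}\ell^{(4)}[G^4]+\tfrac12q_1^{(2)}[G^2]+\tfrac12\big(\tfrac16\ell^{(3)}[G^3]+q_1^{(1)}[G]\big)^2\Big\}.$$

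The function $q_1$ is a sample counterpart of the bias term $\mathcal D_{\mathcal L^I}$ in Lemma 3.1 of Yan et al. (2026). No $q_k$ involves an unknown expectation.

**Theorem 1.** *Suppose Assumption 2.1 holds and fix $K\ge1$. The functions in (3.4) satisfy $\nabla q_k\in\mathcal F(m^{-k})$. Let $p$ be any prior with*

$$\nabla(\ln p-\ln p_K)\in\mathcal F(\delta),\qquad 0\le\delta\le1/m,$$

*and define $\mathcal B=H^{-1}\nabla(\ln p-\ln p_K)$. Then*

$$\hat\theta^E-\theta_0=\bar H^{-1}S+Q+\mathcal B(\hat\theta)+R,\qquad \|R\|\prec\frac\delta m+\frac1{m^{K+1}} .$$

*The term $Q$ does not depend on $p$ and satisfies*

$$\mathbb EQ=0,\qquad\|Q\|\prec\frac1m,\qquad\sup_{|y|=1}\operatorname{Var}\langle y,Q\rangle\prec\frac1m .$$

We call $p$ *robust of order $K$* if the condition holds with $\delta=m^{-K-1}$, as it does for $p_K$. For such a prior, the estimation error equals a mean-zero array up to $m^{-K-1}$, in the sense of $\prec$.

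*Remark 2.* The theorem applies with $\delta=1/m$ to every prior with $\nabla\ln p\in\mathcal F(1/m)$. Take $K=1$ and $N\asymp T$. Evaluating $\mathcal B$ at $\theta_0$ instead of $\hat\theta$ costs $\prec m^{-3/2}$, and the $\beta$-component of $Q$ is $\prec(nm)^{-1/2}$. We obtain a version of Theorem 1(i) of Yan et al. (2026), with a sample bias term, in which the remainder $o_P((NT)^{-1/2})$ is replaced by $O_P((NT)^{-3/4+\epsilon})$.

The proof also shows that $\sum_{k\le K}\mathcal J_k\hat\theta(w)$ has the same expansion as the posterior mean under $p_K$. It is an analytical bias correction of order $K$ for the fixed effects estimator.

The same operators describe the bias of the posterior mean APE.

**Theorem 2.** *Suppose Assumptions 2.1 and 2.2 hold and $p=p_K$. Define the statistics*

$$\mathcal B^\Delta_k=\mathcal M_k\Delta(\hat\theta)-\mathcal J_k\big[\Delta^w(\hat\theta(w))\big].$$

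*Then $\mathcal B_k^\Delta\prec m^{-k}$, and $\tilde\Delta=\hat\Delta^E-\sum_{k=1}^K\mathcal B^\Delta_k$ satisfies*

$$\tilde\Delta-\Delta(\theta_0)-\langle\mathbb E\nabla\Delta(\theta_0),\bar H^{-1}S\rangle\prec(nm)^{-1/2}+m^{-K-1}.$$

*Remark 3.* For a block matrix $F$, put $\Xi_o(F)=F_{oo}+\sum_{o'\sim o''}F_{oo'}\partial\ell_{o'}\partial\ell_{o''}^\top F_{o''o}$. The first correction, evaluated at $\hat\theta$, is

$$\mathcal B_1^\Delta=\frac1{2n}\sum_o\operatorname{tr}\{\partial^2\Delta_o\,\Xi_o(\Gamma)\}+\frac1n\sum_{o\sim o'}\partial\Delta_o^\top\Gamma_{oo'}\partial\ell_{o'} .$$

The first sum is a sample version of $2\overline{\mathcal B}^\Delta$ in Theorem 2(i) of Yan et al. (2026). The second has no counterpart there. It accounts for correlation between a score and later values of predetermined regressors.

The subtraction in Theorem 2 can be absorbed into the prior by an exponential tilt. Iba (2024) uses iterated tilts of this general kind to reduce the bias of posterior means. Let

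$$\psi=(\beta^\top,\Delta)^\top,\qquad \tilde\psi=\sum_{k=0}^K\mathcal J_k\big(\hat\beta(w)^\top,\Delta^w(\hat\theta(w))\big)^\top,$$

and let $\hat\Omega$ have entries $n\langle\nabla\psi_j,H^{-1}\nabla\psi_l\rangle$, evaluated at $\hat\theta$. Starting from $p^{[0]}=p_K$, define

$$p^{[j+1]}(\theta)=p^{[j]}(\theta)\exp\big\{n\,(\tilde\psi-\mathsf E_{p^{[j]}}\psi)^\top\hat\Omega^{-1}\psi(\theta)\big\}.$$

**Theorem 3.** *Suppose Assumptions 2.1 and 2.2 hold and $\hat\Omega^{-1}=O_P(1)$. Then, for every component $\psi_l$,*

$$\mathsf E_{p^{[K]}}\psi_l-\psi_l(\theta_0)-\langle\mathbb E\nabla\psi_l(\theta_0),\bar H^{-1}S\rangle\prec(nm)^{-1/2}+m^{-K-1}.$$

The condition on $\hat\Omega$ excludes APEs that are locally functions of $\beta$ alone. The tilt does not improve on the accuracy of $\tilde\Delta$. It gives one posterior that is centered for both $\beta$ and the APE, though in general no longer for each fixed effect.

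### 3.3 Asymptotic Distribution and Inference

In this subsection we assume

$$\operatorname{Var}(S)=\bar H,\qquad \max\{N,T\}\le m^{2K+1-\varrho}\ \text{ for some }\varrho>0.\tag{3.5}$$

The first condition is the information equality. It holds in the usual correctly specified model, where the scores are martingale differences. Put $\hat\sigma_y^2=\langle y,H(\hat\theta)^{-1}y\rangle$. Let $\overline W$ be the concentrated information for $\beta$, defined by $b^\top\overline W^{-1}b=n\langle y,\bar H^{-1}y\rangle$ when $\langle y,\theta\rangle=b^\top\beta$.

**Corollary 3.1.** *Suppose Assumption 2.1 and (3.5) hold, and $p$ is robust of order $K$.*

1. *For every nonrandom sequence of nonzero $y\in\Theta$, $\langle y,\hat\theta^E-\theta_0\rangle/\hat\sigma_y\xrightarrow{d}\mathcal N(0,1)$. In particular,*
$$\sqrt{NT}\;\overline W^{1/2}(\hat\beta^E-\beta_0)\xrightarrow{d}\mathcal N(0,I).$$
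2. *Uniformly in $y\ne0$, the total variation distance between the posterior law of $\langle y,\theta-\hat\theta^E\rangle/\hat\sigma_y$ and $\mathcal N(0,1)$ is $\prec m^{-1/2}$.*

Equal-tailed credible intervals therefore have asymptotically correct coverage for a slope, a single effect, or any contrast involving arbitrarily many effects. The rate condition in (3.5) holds for every $K>(\bar a-1)/2$.

**Corollary 3.2.** *Suppose the conditions of Theorem 2 and (3.5) hold. Let $y=\mathbb E\nabla\Delta(\theta_0)$ and suppose $\sigma_\Delta^2=n\langle y,\bar H^{-1}y\rangle$ is bounded away from zero. Then $\sqrt{NT}\,(\tilde\Delta-\Delta(\theta_0))/\sigma_\Delta\xrightarrow{d}\mathcal N(0,1)$.*

The target here is the APE in the sample. For a population APE one adds the sampling variation of $\Delta(\theta_0)$, which does not depend on the prior.

## 4. First-Order Priors and Specific Models

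### 4.1 The Range of a First-Order Prior

Let the effects be scalar, and put $H_{i\cdot}=-\sum_t\partial_\pi^2\ell_{it}$ and $H_{\cdot t}=-\sum_i\partial^2_\pi\ell_{it}$. With expectations replaced by observed values, Prior GE-1 of Yan et al. (2026) is

$$\ln p_{GE}=\frac12\sum_i\Big\{\ln H_{i\cdot}-\sum_{|t-t'|\le L}\frac{T}{T-|t-t'|}\,\frac{\partial_\pi\ell_{it}\,\partial_\pi\ell_{it'}}{H_{i\cdot}}\Big\}+\frac12\sum_t\Big\{\ln H_{\cdot t}-\sum_i\frac{(\partial_\pi\ell_{it})^2}{H_{\cdot t}}\Big\}.$$

**Proposition 4.1.**

1. *Under Assumption 2.1, $p_{GE}$ is robust of order one. Corollary 3.1 therefore applies to it when $\operatorname{Var}(S)=\bar H$ and $\max\{N,T\}\le m^{3-\varrho}$.*
2. *The exponent three cannot be increased. Let $\beta_0Y_o=\pi_{0,o}+\varepsilon_o$, with $\beta_0>0$, bounded effects and independent standard normal errors. Take $\ell_o=\ln\beta-\frac12(\beta Y_o-\pi)^2$ and $L=0$. Under $p_{GE}$, with $\eta=1/N+1/T$,*
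$$\hat\beta^E=\beta_0(1-\eta^2)^{-1/2}+O_P(n^{-1/2}).$$
*Hence $\sqrt{NT}(\hat\beta^E-\beta_0)\to\infty$ in probability if $\max\{N,T\}/m^3\to\infty$.*

### 4.2 Guidance for Practitioners

With bounded true parameters and bounded regressors, the smoothness, moment and concavity requirements hold for binary logit and probit, ordered logit with distinct cutoffs, multinomial logit, and Poisson models. In the discrete choice models with a lagged outcome and exogenous covariates, the transition probabilities are bounded away from zero, so mixing is geometric. What remains to be checked is noncollinearity.

If $N\approx T^{\bar a}$ with $\bar a\ge1$, the smallest order justified by Corollary 3.1 is the first integer above $(\bar a-1)/2$. Order one covers $\bar a<3$, order two covers $\bar a<5$, and so on. For fixed $K$, $\ln p_K$ is a log-determinant plus finitely many contractions of cell derivatives with blocks of $\Gamma$. It can be evaluated in time polynomial in $NT$, although the cost rises quickly with $K$.

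## 5. Concluding Remarks

Robust priors in two-way panels exist at every order and can be computed from observed derivatives alone. They restore standard inference whenever the two panel dimensions are polynomially related, including in dynamic models with unspecified feedback.

Our bounds lose a factor $m^\epsilon$, and we have not minimized the number of derivatives and moments needed for a given order. The theory does not cover fixed $T$ or superpolynomial growth. The finite-sample performance of the priors with $K\ge2$ remains to be studied.

## Appendix A. Kernels, Clusters and Tree Sums

Throughout, Assumption 2.1 holds and $C$ denotes a constant that does not depend on $N,T$. Put

$$\kappa_{oo'}=\frac{1\{i=i'\}}T+\frac{1\{t=t'\}}N+\frac1n .$$

Then $\kappa_{oo'}\le3/m$, $\sum_{o'}\kappa_{oo'}=3$ and $|\Pi_{oo'}|\le\kappa_{oo'}$.

Since $n$ is polynomial in $m$, a sum of polynomially many uniformly negligible terms is negligible. Also, if polynomially many variables have $L^r$ norms uniformly $\prec\lambda$ for every $r$, their maximum is $\prec\lambda$ by Markov's inequality. In particular, $\max_o\sup_U|\partial^j\ell_o|\prec1$ for $j\ge1$.

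**Lemma A.1.** *Let $\mathsf H=\Pi\operatorname{diag}(H_o)$ act on $\Theta$, where the blocks are symmetric and $|H_o|\le A$ with $A\ge1$. If $\mathsf H\ge(c_0/2)I$, then $\|\mathsf H^{-1}\|\le CA$ and $|(\mathsf H^{-1}\Pi)_{oo'}|\le CA^2\kappa_{oo'}$.*

*Proof.* Let $H_{i\cdot}=\sum_tH^{\pi\pi}_{it}$ and $H_{\cdot t}=\sum_iH^{\pi\pi}_{it}$. Testing $\mathsf H$ on a single individual or time effect gives $H_{i\cdot}\ge c_0T/2$ and $H_{\cdot t}\ge c_0N/2$.

Let $\mathsf Hx=y$ and write $x_{it}=(b,a_i+g_t)$ with $\sum_tg_t=0$. Then

$$|b|^2+\frac1N\sum_i|a_i|^2+\frac1T\sum_t|g_t|^2=\frac{|x|^2}n\le C\frac{|y|^2}n\le C\|y\|^2 .$$

Summing the $\pi$-components of the equation over row $i$ gives

$$|H_{i\cdot}a_i|\le T\|y\|+A\sum_t(|b|+|g_t|)\le CAT\|y\|.$$

Thus $|a_i|\le CA\|y\|$. The same argument bounds $g_t$, proving the first claim.

For the second, fix $o'=(j,s)$ and a unit vector $e=(e_\beta,e_\pi)$. Let $e^{o'}$ be the array equal to $e$ at $o'$ and zero elsewhere. Define $x^0\in\Theta$ by

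$$x^0_{it}=\big(0,\ 1\{i=j\}H_{j\cdot}^{-1}e_\pi+1\{t=s\}H_{\cdot s}^{-1}e_\pi\big).$$

With $z=e^{o'}-(H_ox^0_o)_o$,

$$\mathsf H^{-1}\Pi e^{o'}-x^0=\mathsf H^{-1}\Pi z.\tag{A.1}$$

The row means and column means of the $\pi$-components of $z$, and the grand mean of its $\beta$-components, are

$$-\frac{H_{is}^{\pi\pi}H_{\cdot s}^{-1}e_\pi}T,\qquad-\frac{H^{\pi\pi}_{jt}H_{j\cdot}^{-1}e_\pi}N,\qquad\frac1n\Big(e_\beta-\sum_tH^{\beta\pi}_{jt}H_{j\cdot}^{-1}e_\pi-\sum_iH_{is}^{\beta\pi}H_{\cdot s}^{-1}e_\pi\Big).\tag{A.2}$$

Hence $\|\Pi z\|\le CA/n$. Apply the first claim to (A.1), and use $|x_o^0|\le C\kappa_{oo'}$. ∎

A *placement* of a graph assigns a cell $o_v$ to each vertex $v$. A set of vertices is a *cluster* if their cells are connected under $\sim$. The function $\varphi$ is bounded and vanishes outside clusters.

**Lemma A.2.** *Fix a multigraph with $e$ edges and a partition of its vertices into $b$ blocks, such that contracting the blocks gives a connected graph. Sum over placements in which one specified vertex is at a given cell and each block is a cluster. Then, uniformly in the given cell,*

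$$\sum\ \prod_{\text{edges }\{v,v'\}}\kappa_{o_vo_{v'}}\prec m^{-(e-b+1)} .$$

*Proof.* Choose a spanning tree of the contracted graph, rooted at the block of the specified vertex. Bound each of the other $e-b+1$ edges by $3/m$. Sum out the blocks, starting from the leaves. Given the cell of one vertex of a block, the others have at most $C(L+1)^C\prec1$ placements. Summing over the cell at which the block is attached to its parent costs a factor 3. ∎

Call $\xi=(\xi_o)$ a *cell variable* if $\xi_o$ is a function of $Z_o$ and each of its moments is uniformly bounded. Take a fixed number of cell variables $\xi^v$, and split a placement into groups $B$ with no neighbors in different groups. Then, uniformly,

$$\mathbb E\prod_v\xi^v_{o_v}-\prod_B\mathbb E\prod_{v\in B}\xi^v_{o_v}\quad\text{is negligible.}\tag{A.3}$$

It suffices to check this when the groups are the maximal clusters. Different units are independent. Within a unit, successive maximal clusters are more than $L$ periods apart. They can be separated one at a time by Davydov's (1968) inequality, $|\operatorname{Cov}(X,Y)|\le Ca(L+1)^{1/2}\|X\|_{L^4}\|Y\|_{L^4}$.

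A *tree sum* has the form

$$\tau_o=\sum\ \prod_{\text{edges }\{v,v'\}}g^{vv'}(o_v,o_{v'})\prod_v\xi^v_{o_v},$$

summed over placements of a fixed rooted tree with root at $o$. We use three further terms.

- It is *$k$-linked* if the summand also contains $\prod_{B\in\mathcal P}\varphi((o_v)_{v\in B})$, for a partition $\mathcal P$ with $k$ fewer blocks than there are vertices.
- It is *regular* if the $g^{vv'}$ are nonrandom and bounded by $C\kappa$, and the $\xi^v$ are cell variables.
- A vertex is *centered* if $\mathbb E\xi^v_o=0$ for all $o$.

Contractions of tensors along a tree are finite sums of such scalar expressions, and we use the same terms for them.

**Lemma A.3.**

1. *If $\max|g^{vv'}|/\kappa\prec1$ and $\max|\xi^v|\prec1$, a $k$-linked tree sum satisfies $\max_o|\tau_o|\prec m^{-k}$.*
2. *A regular tree sum with $c$ centered non-root vertices satisfies $\max_o\|\tau_o\|_{L^r}\prec m^{-c/2}$ for every $r$.*
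3. *If a regular tree sum is $k$-linked with $k\ge1$, or has at least two centered vertices, then $\sup_{\sum y_o^2=1}\operatorname{Var}(\sum_oy_o\tau_o)\prec1/m$.*

*Proof.* Let the tree have $s$ vertices. Part 1 is Lemma A.2 with $e=s-1$ and $b=s-k$.

For part 2, let $r$ be even. Then $\tau_o^r$ is a tree sum over $r$ copies glued at the root, with at least $rc$ centered vertices. Classify placements by their partition into maximal clusters. By (A.3), those in which a centered vertex is a cluster by itself contribute negligibly to the expectation. In all others, the number of vertices exceeds the number of clusters by at least $rc/2$. Lemma A.2 gives $\mathbb E\tau_o^r\prec m^{-rc/2}$.

For part 3, it suffices to show $\max_o\sum_{o'}|\operatorname{Cov}(\tau_o,\tau_{o'})|\prec1/m$. Expand over placements of two disjoint copies, which together have $2s-2$ edges. By (A.3), a placement contributes negligibly unless some cluster meets both copies and no centered vertex is a cluster by itself. The first requirement makes the contracted graph connected. Under either hypothesis, the contributing placements have at most $2s-2$ clusters. Lemma A.2 gives the bound. ∎

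**Lemma A.4.** *Uniformly on $U$,*

$$|H(\theta_0)-\bar H|\prec m^{-1/2},\qquad|H(\theta)-H(\theta')|\prec\|\theta-\theta'\|,\qquad\max_{o,o'}|\Gamma_{oo'}|/\kappa_{oo'}\prec1 .$$

*With probability tending to one, $(c_0/2)I\le H\le CI$ on $U$. The maps $\nabla\ell$, $H$ and $H^{-1}$ belong to $\mathcal F(1)$. If a multilinear map $B$ belongs to $\mathcal F(\lambda)$, the contraction $\operatorname{tr}_HB$ of two of its arguments with $H^{-1}$ belongs to $\mathcal F(\lambda/m)$.*

*Proof.* For even $r$, $\operatorname{tr}(H(\theta_0)-\bar H)^r$ is a sum over placements of a cycle with $r$ centered vertices, whose edges carry blocks of $\Pi$. By (A.3), only placements with at most $r/2$ clusters matter for its expectation. Lemma A.2 shows that the expectation is $\prec nm^{-r/2}$. Taking $r$ large proves the first bound.

The second bound follows from $\max_o\sup_U|\partial^3\ell_o|\prec1$. The eigenvalue bounds follow from these two, and Lemma A.1 then bounds $\Gamma$ and $\|H^{-1}\|$.

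Since $\nabla\ell=\Pi(\partial\ell_o)_o$ and $\Pi$ is bounded in the maximum norm, $\nabla\ell$ and $H$ are in $\mathcal F(1)$. Repeated use of $(H^{-1})^{(1)}=-H^{-1}H^{(1)}H^{-1}$ gives $H^{-1}\in\mathcal F(1)$.

Finally, $\operatorname{tr}_HB=E\,B[H^{-1}G_0,G_0,\ldots]$ for a standard Gaussian vector $G_0$ in $\Theta$. Its coordinates have variance at most $3/m$, so $E\|G_0\|^2\le C(\ln n)/m$. The product rule completes the proof. ∎

## Appendix B. Expansion of the Weighted Estimator

Expanding (3.3) shows that, for $k\ge1$, $\mathcal J_k$ is a fixed linear combination of operators

$$\sum_{o_1,\ldots,o_s}\ \prod_{B\in\mathcal P}\varphi\big((o_j)_{j\in B}\big)\,D_{o_1}\cdots D_{o_s},\tag{B.1}$$

where $k<s\le2k$ and $\mathcal P$ partitions $\{1,\ldots,s\}$ into $s-k$ blocks. We write $D^s$ for any product of $s$ weight derivatives at $w=\mathbf1$. Bounds on $D^s$ are uniform over the cells involved.

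**Lemma B.1.** *For $s,k\ge1$, $\sup_U\|D^s\vartheta(\cdot,\theta)\|\prec1$, and the map $\theta\mapsto\mathcal J_k\vartheta(\cdot,\theta)$ belongs to $\mathcal F(m^{-k})$.*

*Proof.* Let $\Gamma^w$ be the matrix $\Gamma$ formed from $\ell^w$ at $\vartheta=\vartheta(w,\theta)$. Implicit differentiation gives

$$D_{\bar o}\vartheta_o=\Gamma^w_{o\bar o}\,\partial\ell_{\bar o}(\vartheta_{\bar o}),\qquad D_{\bar o}\Gamma^w_{oo'}=\sum_{o''}\Gamma^w_{oo''}\,D_{\bar o}\{w_{o''}\partial^2\ell_{o''}(\vartheta_{o''})\}\,\Gamma^w_{o''o'} .$$

We claim that $D_{o_1}\cdots D_{o_s}\vartheta_o$ is a sum of boundedly many tree sums with edges $\Gamma^w$, of the following form. There are $s$ distinct vertices pinned to $o_1,\ldots,o_s$, each carrying a derivative of its cell likelihood. Every other non-root vertex carries such a derivative times its weight.

The claim follows by induction, since a further derivative acts in one of three ways. It removes the weight from an unpinned vertex and pins it. Or it acts through an argument $\vartheta_{o_v}$ and attaches a new pinned leaf. Or it acts on an edge, inserting a vertex to which one of the first two cases applies. Lemmas A.3(1) and A.4 now give the first bound.

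Applying (B.1) turns these expressions into $k$-linked tree sums evaluated at $\theta$. A derivative in $\theta$, in a direction $x$ with $\|x\|\le1$, either raises the order of the derivative at a vertex or inserts a vertex $\partial^3\ell_{o''}[x_{o''}]$ into an edge. The result is again $k$-linked, so Lemma A.3(1) bounds all derivatives. ∎

Fix $K\ge1$, and choose a fixed $M$ so large that

$$n^{2K}m^{-(M+1-2K)/2}\le m^{-K-1}.\tag{B.2}$$

With cell derivatives evaluated at $\theta_0$, define for $j\ge0$

$$A_j[x^1,\ldots,x^j]=\frac1{j!}\bar\Gamma\Big(w_o\,\partial^{j+1}\ell_o[x^1_o,\ldots,x^j_o]-1\{j=1\}(\mathbb E\partial^2\ell_o)x^1_o\Big)_o .$$

Put $u^1=A_0$ and, for $c\ge2$,

$$u^c=A_1[u^{c-1}]+\sum_{j=2}^c\ \sum_{c_1+\cdots+c_j=c}A_j[u^{c_1},\ldots,u^{c_j}],\qquad P(w)=\sum_{c=1}^Mu^c .$$

Each $u^c$ is a finite sum of tree sums whose vertex factors are affine in the vertex's weight. Every leaf carries $w_o\partial\ell_o$. At $w=\mathbf 1$ these tree sums are regular, by Lemma A.1. They have $c$ centered non-root vertices, namely those coming from $A_0$ and $A_1$. Also, $u^1(\mathbf 1)=\bar H^{-1}S$.

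**Lemma B.2.** *With probability tending to one, $\hat\theta$ exists and is unique. Moreover, $\|\hat\theta-\theta_0\|\prec m^{-1/2}$ and*

$$\|D^s\{\hat\theta(w)-\theta_0-P(w)\}\|\prec m^{-(M+1-s)/2},\qquad 0\le s\le 2K .$$

*Proof.* A weight derivative changes one vertex factor into another cell variable. After $s$ derivatives, a tree with $c$ centered vertices still has at least $c-s$. Lemma A.3(2) therefore gives $\|P(\mathbf1)\|\prec m^{-1/2}$ and $\|D^sP\|\prec1$.

Let $\rho(w)=\bar H^{-1}\nabla\ell^w(\theta_0+P(w))$. By Taylor's formula,

$$\rho=\Big\{\sum_{j=0}^MA_j[P,\ldots,P]-P\Big\}+\bar\Gamma\Big(w_o\int_0^1\frac{(1-x)^M}{M!}\,\partial^{M+2}\ell_o(\theta_{0,o}+xP_o)[P_o^{M+1}]\,dx\Big)_o .$$

By the recursion for $u^c$, the braces contain only trees with at least $M+1$ centered vertices. In the last term, $s$ derivatives leave at least $M+1-s$ factors $P_o$ undifferentiated. Hence $\|D^s\rho\|\prec m^{-(M+1-s)/2}$.

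In particular, $|\nabla\ell(\theta_0+P(\mathbf 1))|\prec n^{1/2}m^{-(M+1)/2}\le1/m$. Strong concavity on $U$ gives a stationary point at Euclidean distance $\prec1/m$ from $\theta_0+P(\mathbf1)$. Global concavity makes it the unique maximizer. This proves the first two claims.

Let $e(w)=\theta_0+P(w)-\hat\theta(w)$. Let $\check H(w)$ be the negative Hessian of $\ell^w$, averaged over the segment from $\hat\theta(w)$ to $\theta_0+P(w)$. For $w$ near $\mathbf 1$,

$$\check H(w)e(w)=-\bar H\rho(w).$$

Lemma A.1 gives $\|\check H(\mathbf1)^{-1}\|\prec1$. Lemma B.1 and the bounds on $P$ give $\|D^s\check H\|\prec1$. Differentiate the identity $s$ times and solve for $D^se$. Induction on $s$ gives the last claim. ∎

**Lemma B.3.** *There is an array $Q$ with the properties in Theorem 1 such that*

$$\Big\|\sum_{k=0}^K\mathcal J_k\hat\theta(w)-\theta_0-\bar H^{-1}S-Q\Big\|\prec m^{-K-1}.$$

*Under Assumption 2.2, $\mathcal J_k[\Delta^w(\hat\theta(w))]\prec m^{-k}$ for $1\le k\le K$, and*

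$$\sum_{k=0}^K\mathcal J_k[\Delta^w(\hat\theta(w))]-\Delta(\theta_0)-\langle\mathbb E\nabla\Delta(\theta_0),\bar H^{-1}S\rangle\prec(nm)^{-1/2}+m^{-K-1}.$$

*Proof. Step 1: reduction to polynomials.* For $k\le K$, the sum (B.1) has at most $n^{2K}$ terms. By Lemma B.2 and (B.2), replacing $\hat\theta(w)$ by $\theta_0+P(w)$ costs $\prec m^{-K-1}$.

The vertex factors of $u^c$ are affine in the weights, so the derivatives in (B.1) fall on distinct vertices. Thus $\mathcal J_ku^c$ is a finite sum of regular $k$-linked tree sums, and is $\prec m^{-k}$. It vanishes for $k$ beyond a fixed bound. We may therefore replace $\sum_{k\le K}\mathcal J_kP$ by $\mathcal JP$ at the same cost.

*Step 2: the mean.* In a tree of $u^c$, split each factor coming from $A_1$ into its weighted part and its nonrandom part. In every resulting term, each random factor carries its own weight. By Lemma 3.2, $\mathcal J$ retains only placements in which no two weighted vertices are neighbors. One of these vertices is a leaf, whose factor $\partial\ell_o$ has mean zero. By (A.3), $\|\mathbb E\mathcal Ju^c\|$ is negligible.

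*Step 3: the fluctuations.* Since $u^1$ is linear in $w$, $\mathcal Ju^1=\bar H^{-1}S$. Set

$$Q=\sum_{c=2}^M(\mathcal Ju^c-\mathbb E\mathcal Ju^c).$$

For $c\ge2$, each tree sum in $\mathcal Ju^c$ either is $k$-linked with $k\ge1$ or has at least two centered non-root vertices. Lemma A.3 gives both bounds on $Q$.

*Step 4: partial effects.* By Lemma B.2 and the Taylor argument in its proof, we may replace $\Delta^w(\hat\theta(w))$ by

$$\frac1n\sum_ow_o\sum_{j=0}^M\frac1{j!}\,\partial^j\Delta_o(\theta_{0,o})[P_o^j]$$

under each $\mathcal J_k$ with $k\le K$, at cost $\prec m^{-K-1}$. The term $j=0$ is linear in $w$ and contributes $\Delta(\theta_0)$.

The other terms are averages over $o$ of tree sums whose root now carries a weighted cell variable. Steps 1 and 2 apply to them unchanged. With $y_o=1/n$, Lemma A.3(3) shows that all resulting tree sums have variance $\prec1/(nm)$, except

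$$\frac1n\sum_o\partial\Delta_o^\top u^1_o(\mathbf1).$$

In this term, split $\partial\Delta_o$ into its mean and a centered part. The mean gives the stated linear term, which has expectation zero. The centered part gives a tree with two centered vertices. The total remainder thus has negligible mean and variance $\prec1/(nm)$. ∎

## Appendix C. Proofs of the Main Results

We use the inequality of Brascamp and Lieb (1976) in the following form. If a density is proportional to $e^{-W}$ on a convex set, where $W$ has Hessian at least $cI$, then $\operatorname{Var}F\le c^{-1}E|\nabla F|^2$. Applying it to all exponential tilts shows that each linear functional $\langle y,\cdot\rangle$ is sub-Gaussian about its mean, with variance parameter $|y|^2/c$.

### Proof of Lemma 3.1

Write $u=\vartheta-\theta$ and

$$\Phi(u)=u+H(\theta)^{-1}\{\nabla\ell(\theta+u)-\nabla\ell(\theta)+\nabla q^h(\theta+u)\}.$$

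For a vector field $v$, integration by parts against (3.1) gives

$$E\big[h\operatorname{div}v+\langle H(\theta)v,\,-u+\Phi(u)\rangle\big]=\text{boundary error}.\tag{C.1}$$

*Step 1: localization.* Take $\theta=\hat\theta$ and $h\in(0,1]$. Let $\nu_h$ be the law on $\hat U$ with density proportional to (3.1). Let $\mu_h$ be the mean of $u$ under $\nu_h$, and put $r=m^{-1/4}$. All bounds in this step are uniform in $h$.

The Hessian of $q_k$ is symmetric, and its spectral radius is at most its operator norm for $\|\cdot\|$. Its spectral norm is therefore $\prec m^{-k}$. With probability tending to one, $-(\ell+q^h)$ has Hessian at least $(c_0/4)I$ on $\hat U$. Each coordinate of $u$ is a linear functional with squared norm at most $3/m$. A union bound gives

$$\nu_h(\|u-\mu_h\|>x)\le Cn\exp(-mx^2/C).\tag{C.2}$$

Suppose that $\|\mu_h\|\le r/2$. Then $\nu_h(\|u\|>3r/4)\le Cn\exp(-\sqrt m/C)$. Integrate by parts after multiplying $v$ by the Lipschitz cutoff $\min\{1,4(1-\|u\|/r)\}$, which vanishes on the boundary of $\hat U$. The error in (C.1) is then an expectation over $\{\|u\|>3r/4\}$. It is negligible, uniformly over fields whose size and Lipschitz constant are bounded by a fixed power of $m$.

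Taking $v$ constant shows that $\mu_h-E\Phi(u)$ is negligible. By Lemma A.4 and Taylor's formula, $\|\Phi(u)\|\prec r^2+1/m$ on $\hat U$. Hence

$$\|\mu_h\|\le r/2\quad\text{implies}\quad\|\mu_h\|\prec m^{-1/2}.$$

So, with probability tending to one, no $h\in(0,1]$ has $r/4<\|\mu_h\|\le r/2$.

For a fixed sample, $\mu_h$ is continuous in $h$ and tends to zero as $h\to0$. It follows that $\|\mu_1\|\le r/4$. Thus, under the posterior, the boundary error is negligible and $\|\mu_1\|\prec m^{-1/2}$. By (C.2),

$$\mathsf E_p\|u\|^b\prec m^{-b/2}\quad\text{for every }b.\tag{C.3}$$

*Step 2: a finite recursion.* A *monomial* is an expression $h^kB(\theta)[u^b]$, where $B$ is symmetric and $b$-linear and $B\in\mathcal F(m^{-k})$. Its *order* is $2k+b$.

For $b\ge1$, take $v=H^{-1}B[u^{b-1},\cdot]$ in (C.1), identifying linear forms with vectors. If $B$ is $\Theta$-valued, do this for each coordinate. Up to the boundary error,

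$$E\,B[u^b]=h(b-1)\,E(\operatorname{tr}_HB)[u^{b-2}]+E\,B[u^{b-1},\Phi(u)].\tag{C.4}$$

By Lemma A.4, the first term on the right gives a monomial of the same order and lower degree in $u$. The Taylor series of $\Phi$ is

$$\sum_{j\ge2}\frac1{j!}H^{-1}(\nabla\ell)^{(j)}[u^j]+\sum_{k\ge1}\sum_{j\ge0}\frac{h^k}{j!}H^{-1}(\nabla q_k)^{(j)}[u^j],$$

and all its monomials have order at least two. After symmetrization, the second term in (C.4) therefore gives monomials of strictly higher order.

Expand $f(\theta+u)$ by Taylor's formula. Apply (C.4) to every monomial with $b\ge1$ and order at most $2K+1$, and repeat. In each Taylor expansion, collect what has total order at least $2K+2$ in a remainder. Each step raises the order, or preserves it and lowers $b$. The procedure therefore ends after a number of steps that does not depend on $N,T$.

The result is $\sum_{k\le K}h^kf_k(\theta)$, with $f_k\in\mathcal F(m^{-k})$, plus boundary errors and the expectations of finitely many remainders. Each remainder is $\prec(h/m)^k\|u\|^b$ with $2k+b\ge2K+2$. At $h=1$ and $\theta=\hat\theta$, (C.3) shows that the total error is $\prec m^{-K-1}$.

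*Step 3: the coefficients.* Fix the sample, a point $\theta\in U$, and a closed ball in $U$ with $\theta$ in its interior. Normalize (3.1) on this ball and let $h\to0$. The boundary error is exponentially small in $1/h$, and $E\|u\|^b=O(h^{b/2})$. The same recursion then gives the classical Laplace expansion of $Ef$. Uniqueness of asymptotic expansions gives $f_k=\mathcal M_kf$, proving part 1.

*Step 4: a change of prior.* We may assume $\delta>0$ and $K\ge1$. Replace $q_1$ by $q_1+sg/(m\delta)$. Then $\mathcal M_kf$ is a polynomial in $s$ of degree bounded in terms of $k$. By part 1 it is $\prec m^{-k}$ at each fixed integer $s$. By interpolation, so are its coefficients.

Its values at $s=m\delta\le1$ and at $s=0$ therefore differ by $\prec\delta m^{1-k}$. For $k\ge2$ this is $\prec\delta/m$. For $k=1$, (3.2) shows that the difference is exactly $f^{(1)}[H^{-1}\nabla g]$. Apply part 1 to both priors and subtract. ∎

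### Proof of Lemma 3.2

By the product rule, successive weight derivatives act on distinct factors of $w_{o_1}\cdots w_{o_s}$. The exponential in (3.3) selects unordered families of disjoint subsets of these factors. Hence

$$\mathcal J(w_{o_1}\cdots w_{o_s})=\sum_{\mathcal P}\prod_{B\in\mathcal P}\varphi\big((o_j)_{j\in B}\big),$$

summed over all partitions of $\{1,\ldots,s\}$. Grouping graphs by their connected components shows that this is the sum of $\prod_{\{j,l\}\in\mathcal G}(-1\{o_j\sim o_l\})$ over all simple graphs $\mathcal G$. That sum equals $\prod_{j<l}(1-1\{o_j\sim o_l\})$. ∎

### Proof of Theorem 1

Let $\iota(\theta)=\theta-\theta_0$, so that $\iota\in\mathcal F(1)$.

*Step 1: a gradient identity.* For any smooth $q_1,q_2,\ldots$ and $k\ge1$,

$$\nabla\Lambda_k=H\,\mathcal M_k\iota .\tag{C.5}$$

To see this, fix the sample and a closed ball in $U$. For $\theta$ in its interior, let $I_h(\theta)$ be the integral of (3.1) over the ball, and let $E_{h,\theta}$ be the corresponding expectation. Differentiation under the integral gives

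$$h\nabla\ln I_h(\theta)=H(\theta)\,E_{h,\theta}\vartheta .$$

Laplace's method gives, locally uniformly in $\theta$ and with $c_h$ independent of $\theta$,

$$h\ln I_h=c_h+V(\mathbf1,\cdot)+\sum_{j=1}^kh^j\Lambda_j+O(h^{k+1}),\qquad E_{h,\theta}\vartheta=\theta+\sum_{j=1}^kh^j\mathcal M_j\iota+O(h^{k+1}).$$

Integrate the gradient identity along line segments and compare powers of $h$. This proves (C.5).

*Step 2: matching.* The envelope theorem gives $\nabla_\theta V(w,\theta)=H(\theta)\vartheta(w,\theta)$. The operator $\mathcal J_k$ commutes with $\nabla_\theta$. For the functions defined by (3.4), identity (C.5) therefore yields

$$\mathcal M_k\iota(\theta)=\mathcal J_k\vartheta(\cdot,\theta),\qquad k\ge1.\tag{C.6}$$

Suppose that $\nabla q_j\in\mathcal F(m^{-j})$ for $j<k$. Let $\Lambda_k^\circ$ and $\mathcal M_k^\circ$ be computed with $q_k,q_{k+1},\ldots$ set to zero. Since $q_k=\mathcal J_kV-\Lambda^\circ_k$, (C.5) gives

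$$\nabla q_k=H\,(\mathcal J_k\vartheta-\mathcal M^\circ_k\iota).$$

By Lemmas A.4, B.1 and 3.1, this belongs to $\mathcal F(m^{-k})$. The first assertion follows by induction.

*Step 3: the expansion.* Lemma 3.1(1) now applies to $p_K$. Together with (C.6) at $\theta=\hat\theta$, it gives

$$\Big\|\mathsf E_{p_K}\theta-\sum_{k=0}^K\mathcal J_k\hat\theta(w)\Big\|\prec m^{-K-1}.$$

Lemma B.3 proves the theorem for $p_K$. For general $p$, apply Lemma 3.1(2) with $f=\iota$ and $g=\ln p-\ln p_K$. ∎

### Proof of Theorem 2

Assumption 2.2 gives $\Delta-\Delta(\theta_0)\in\mathcal F(1)$. Lemmas 3.1(1) and B.3 give $\mathcal B^\Delta_k\prec m^{-k}$. By Lemma 3.1(1) and the definition of $\mathcal B_k^\Delta$,

$$\tilde\Delta-\sum_{k=0}^K\mathcal J_k[\Delta^w(\hat\theta(w))]\prec m^{-K-1}.$$

Apply Lemma B.3. ∎

### Proof of Theorem 3

Both $\psi_l-\psi_l(\theta_0)$ and $n\nabla\psi_l$ belong to $\mathcal F(1)$. Let $e_j=\tilde\psi-\mathsf E_{p^{[j]}}\psi$. Both $\tilde\psi$ and $\mathsf E_{p_K}\psi$ differ from $\psi(\hat\theta)$ by $\prec1/m$, so $e_0\prec1/m$.

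Suppose that $e_j\prec m^{-j-1}$ and $\nabla\ln p^{[j]}\in\mathcal F(1/m)$. The function $g=ne_j^\top\hat\Omega^{-1}\psi$ satisfies

$$\nabla g\in\mathcal F(m^{-j-1}),\qquad\psi^{(1)}[H^{-1}\nabla g](\hat\theta)=e_j .$$

Lemma 3.1(2), with $\ln p^{[j]}$ in the role of $q_1$, gives $e_{j+1}\prec m^{-j-2}$. By induction, $e_K\prec m^{-K-1}$. Lemma B.3 gives the required expansion of $\tilde\psi$, since the $\beta$-component of $Q$ has variance $\prec1/(nm)$. ∎

### Proofs of Corollaries 3.1 and 3.2

*Normality.* Normalize $|y|=1$. Then $\langle y,\bar H^{-1}y\rangle$ is bounded away from zero and infinity, and Lemma A.4 shows that $\hat\sigma_y^2$ estimates it consistently. Theorem 1 and (3.5) give

$$\langle y,Q\rangle\prec m^{-1/2},\qquad\langle y,\mathcal B(\hat\theta)+R\rangle\prec n^{1/2}m^{-K-1}\le m^{-\varrho/2}.$$

The leading term is $\sum_ox_o^\top\partial\ell_o$, with $x=\bar H^{-1}y$. It has mean zero and variance $\langle y,\bar H^{-1}y\rangle$. Also $|x|\le C$, and $\|x\|\le Cm^{-1/2}$ because $x\in\Theta$.

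By (A.3), a joint cumulant of $j$ cell scores is negligible unless their cells form a cluster. Each cell lies in $\prec1$ clusters of size $j$. By the inequality between arithmetic and geometric means, the $j$th cumulant of the leading term is, up to a negligible error,

$$\prec\sum_o|x_o|^j\le Cm^{-(j-2)/2}.$$

This tends to zero for $j\ge3$. The method of moments proves Corollary 3.1(1). The same limit theorem and Theorem 2 prove Corollary 3.2.

*Posterior normality.* Put $\hat H=H(\hat\theta)$, normalize $\hat\sigma_y=1$, and let $\zeta=\langle y,\theta-\hat\theta^E\rangle$. For a Borel set $A$, Stein's equation

$$\omega'(x)-x\omega(x)=1_A(x)-\mathcal N(0,1)(A)$$

has a solution with $|\omega|\le\sqrt{\pi/2}$ and $|\omega'|\le2$ (Nourdin and Peccati, 2012, Theorem 3.3.1).

Use (C.1) under the posterior, with $\ln p$ in the role of $q_1$. Take first $v=\omega(\zeta)\hat H^{-1}y$ and then $v=\hat H^{-1}y$. Up to an error that is negligible uniformly in $y$ and $A$,

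$$\mathsf E_p[\omega'(\zeta)-\zeta\omega(\zeta)]=-\operatorname{Cov}_p\big(\omega(\zeta),\langle y,\Phi(u)\rangle\big).$$

Here $|y|\le C$. By Lemma A.4 and Step 1 of the proof of Lemma 3.1, $|\Phi^{(1)}(u)|\prec\|u\|+1/m$. The Brascamp–Lieb inequality and (C.3) give $\operatorname{Var}_p\langle y,\Phi(u)\rangle\prec1/m$. This proves Corollary 3.1(2). ∎

### Proof of Proposition 4.1

*Part 1.* Let $e$ be the unit vector in the $\pi$-direction, and put

$$\Gamma^r_{oo'}=1\{i=i'\}\,ee^\top/H_{i\cdot},\qquad\Gamma^c_{oo'}=1\{t=t'\}\,ee^\top/H_{\cdot t}.$$

The identities (A.1) and (A.2) hold at every $\theta\in U$, and the expressions in (A.2) belong to $\mathcal F(1/n)$. Hence the blocks of $\Gamma-\Gamma^r-\Gamma^c$ belong to $\mathcal F(1/n)$, uniformly over cells.

Each $F\in\{\Gamma,\Gamma^r,\Gamma^c\}$ satisfies $F^{(1)}[x]=F\operatorname{diag}(\partial^3\ell_o[x_o])F$. With $\Xi_o$ as in Remark 3, define

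$$z_o(F)=-\tfrac12\,\partial^3\ell_o[\Xi_o(F)]-\sum_{o'\sim o}\partial^2\ell_o\,F_{oo'}\,\partial\ell_{o'},$$

where the first term contracts two indices. Direct differentiation gives $\nabla q_1=\Pi z(\Gamma)$. Without the factors $T/(T-|t-t'|)$, it also gives $\nabla\ln p_{GE}=\Pi\{z(\Gamma^r)+z(\Gamma^c)\}$. Those factors are $1+O(L/T)$, and they change the gradient by an element of $\mathcal F(T^{-2})$.

The difference $z(\Gamma)-z(\Gamma^r)-z(\Gamma^c)$ has two kinds of terms. Those containing $\Gamma-\Gamma^r-\Gamma^c$ belong to $\mathcal F(1/n)$, because $\kappa$ has bounded row sums and $L+1\prec1$. The others are the cross products of $\Gamma^r$ and $\Gamma^c$ in $\Xi_o$. In these, one of the neighbors $o',o''$ lies in the row of $o$ and the other in its column, which forces the latter to equal $o$. There are $O(L+1)$ such terms, each in $\mathcal F(1/n)$. Since $1/n\le m^{-2}$, part 1 follows.

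*Part 2.* In this model $\ln p_{GE}=-\frac\eta2\sum_o(\beta Y_o-\pi_o)^2$, up to a constant. Let $\hat Y$ be the fitted values, and $\mathrm{RSS}$ the residual sum of squares, from regressing $Y$ on individual and time dummies.

Without the restriction to $\hat U$, the marginal posterior of $\beta>0$ is proportional to

$$\beta^n\exp\{-\tfrac12(1+\eta)\beta^2\,\mathrm{RSS}\}.$$

Thus $\beta\{(1+\eta)\mathrm{RSS}\}^{1/2}$ has a chi distribution with $n+1$ degrees of freedom. Given $\beta$, each $\pi_o$ is normal with mean $\beta\hat Y_o$ and variance at most $2/m$.

The maximum likelihood estimator is $\hat\beta=(n/\mathrm{RSS})^{1/2}$, $\hat\pi=\hat\beta\hat Y$, and $\max_o|\hat Y_o|=O_P(1)$. Gaussian tail bounds therefore show that the mass outside $\hat U$ is negligible, and so is its effect on the posterior mean. Consequently,

$$\hat\beta^E=\Big\{\frac n{(1+\eta)\mathrm{RSS}}\Big\}^{1/2}+O_P(1/n).$$

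Finally, $\beta_0^2\,\mathrm{RSS}$ is chi-squared with $(N-1)(T-1)=n(1-\eta)+1$ degrees of freedom. This gives the stated expansion. The divergence follows because $\sqrt n\,\eta^2\ge(\max\{N,T\}/m^3)^{1/2}$. ∎
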